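# Stable Reconstruction of All Sparse Signals in Polynomial Time From $K(\log\log n)^{O(1)}$ Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Log-sum minimization can recover every $K$-sparse signal of length $n$ from $O(K)$ measurements, at a precision polynomial in $n$, whereas $\ell_1$-minimization needs order $K\log(n/K)$. That guarantee concerns the global minimizer of a nonconvex program. We show that nearly all of the saving is available to an efficient algorithm when the matrix may be designed. For every sufficiently large error amplification factor $\Gamma$, we construct a matrix and a decoder that work for all signals simultaneously and run in time polynomial in $n$ and $\Gamma$. The number of measurements is within a factor $O((\log\log\Gamma)^7)$ of the minimum over all matrices and decoders. In particular, $O(K(\log\log n)^7)$ measurements allow polynomial-time recovery with polynomial amplification.**

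***Index Terms*—Compressed sensing, instance optimality, log-sum minimization, polynomial-time decoding.**

## I. Introduction

In compressed sensing, a signal $x\in\mathbb R^n$ with at most $K$ nonzero entries is to be computed from $y=Ax$, where $A$ has $m\ll n$ rows [1], [2]. Minimizing the $\ell_1$-norm takes polynomial time. However, for $K\ge2$ and for any matrix, it needs order $K\log(n/K)$ measurements to succeed on all such signals [3]. This has motivated nonconvex penalties, such as $\ell_p$ with $p<1$ [4] and the log-sum penalty [5]:

$$\min_z\ \sum_{i=1}^n\log(|z_i|+\epsilon)\quad\text{s.t.}\quad Az=Ax. \tag{1}$$

Let $x$ have $K<n/3$ nonzero entries, with least magnitude $x_{\min}$, and let $\delta_{3K}<1$ be the restricted isometry constant of $A$. Shen, Fang and Li [6, Theorem 1, with $\tau=1/2$] proved that $x$ is the global minimizer of (1) whenever

$$\frac{x_{\min}}{\epsilon}>\frac{8n^2}{K(1-\delta_{3K})}. \tag{2}$$

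A suitably scaled Gaussian matrix with $O(K)$ rows has $1-\delta_{3K}\ge n^{-O(1)}$. So the logarithm in the measurement count can be traded for polynomial precision. As [6] points out, the usual reweighted iteration need not find the global minimizer. We ask whether any efficient algorithm can make this trade.

Write $\|\cdot\|$ for the Euclidean or operator norm, and $\sigma_K(x)_p$ for the $\ell_p$-distance from $x$ to the $K$-sparse vectors. A decoder $\Delta$ has *amplification* $\Gamma$ if

$$\|\Delta(Ax+e)-x\|\le\Gamma\left(\frac{\sigma_K(x)_1}{\sqrt K}+\|e\|\right)\qquad\text{for all }x,e. \tag{3}$$

This requires $m=\Omega(K+K\log(n/K)/\log\Gamma)$ [3], [7]. Efficient decoders are known at the two ends of this tradeoff. Convex decoding has constant amplification with $O(K\log(en/K))$ measurements [8]. Prony-type decoding uses $2K$ measurements [9], but its amplification is $(n/K)^{\Omega(K)}$ [10]. To our knowledge, no published polynomial-time decoder combines polynomial amplification with $o(K\log(n/K))$ measurements for general $K$.

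The closest result we know is due to Price and Woodruff [11]. They nearly attain the analogous tradeoff when the signal is fixed before the matrix is drawn. Gains over $\ell_1$-minimization have also been studied for random signals, using reweighting [12], log-sum message passing [13] and spatial coupling [14]. In (3), the signal and the noise may both depend on the matrix.

Our construction borrows several ideas. Recovery on rooted trees comes from model-based compressed sensing [15], and Indyk and Price [16] used a weighted pyramid transform to produce tree structure. We also use the indexing of Fenwick trees [17], the restart sequence of [18], the APES filter [19] and expander sketches [20].

## II. Condition for Efficient Stable Reconstruction

Decoders below compute their output to any prescribed absolute accuracy, and we omit that additive error. Running times omit a factor polynomial in the number of input and output digits.

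*Theorem 1:* There is an absolute constant $C$ with the following property. Let $1\le K\le n$ and $\Gamma\ge C$. A randomized algorithm constructs a rational matrix $A\in\mathbb R^{m\times n}$, with columns of norm at most one and

$$m\le CK(\log\log\Gamma)^7\left(1+\frac{\log(n/K)}{\log\Gamma}\right), \tag{4}$$

together with a deterministic decoder $\Delta$. With probability at least $0.9$, (3) holds simultaneously for all $x$ and $e$. Construction and decoding take time polynomial in $n$ and $\Gamma$.

*Remark 1:* The bound is optimal up to the factor $(\log\log\Gamma)^7$. Keeping the $K$ largest entries of any decoder satisfying (3) gives an $\ell_1$-error of at most $(1+3\Gamma)\sigma_K(x)_1$ when $e=0$. The proof of [3, Theorem 2.7] then yields
$$m\ge \frac{K\log(n/4K)}{2\log(6\Gamma+5)},$$
and clearly $m\ge K$. For any fixed $a>0$ and large $n$, the choice $\Gamma=n^a$ gives polynomial time and $m=O(K(\log\log n)^7)$.

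*Remark 2:* The global minimizer in [6] can now be computed efficiently with almost linearly many measurements. Apply Theorem 1 with sparsity $2K$ and $\Gamma=n$. A $3K$-sparse vector $h$ is a difference of two $2K$-sparse vectors, so (3) gives
$$\|h\|/n\le\|Ah\|\le\sqrt{3K}\,\|h\|.$$
Hence $A/\sqrt{3K}$ has $1-\delta_{3K}\ge1/(3Kn^2)$. By (2), $x$ solves (1) as soon as $x_{\min}/\epsilon>24n^4$. Running $\Delta$ to accuracy $\epsilon$ reveals the support, and a linear system then gives $x$ exactly.

*Remark 3:* The guarantee of $\ell_p$-minimization is also nearly attained. Let $0<p<1$, $2K\le n$ and $\sigma=\sigma_K(x)_p$. Use sparsity $2K$ and $\Gamma=C2^{1/p}$. Let $x'$ and $\hat x$ keep the $2K$ largest entries of $x$ and of $\Delta(Ax)$, respectively. Since $\sigma_{2K}(x)_j\le K^{1/j-1/p}\sigma$ for $j=1,2$, we have $\|\hat x-x'\|\le4\Gamma K^{1/2-1/p}\sigma$. Hölder's inequality gives
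$$\|\hat x-x\|_p^p\le\big(1+4(4\Gamma)^p\big)\sigma^p=O(\sigma^p).$$
This uses $O(K(1+p\log(n/K))\log^7(2/p))$ measurements and time polynomial in $n$ and $2^{1/p}$. Apart from the factor $\log^7(2/p)$, that count is necessary for every decoder [3].

*Remark 4:* The matrices are designed, and the decoder is not the reweighted $\ell_1$ iteration. The constants are very large, and the exponent $7$ has not been optimized. We do not know whether the factor $(\log\log\Gamma)^7$ can be removed.

## III. Proof of Theorem 1

Fix an integer $r\ge5$, and put $D=2^r$ and $q=r+1$. Most of the work lies in the following special case.

*Proposition 1:* Let $n=2^DK$. With probability at least $0.97$, one can construct a rational matrix $A$, with $\|A\|\le1$ and $O(q^4K)$ rows, and a decoder satisfying
$$\|\Delta(Ax+e)-x\|\le2^{O(q^3D)}\|e\|$$
for all $K$-sparse $x$ and all $e$. The running times are polynomial in $K$ and $2^{q^3D}$.

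We will measure a linear transform $Px$. Its entries on a small union of rooted subtrees determine all its other entries stably. There are only $2^{O(q^2K)}$ such unions, compared with at least $2^{DK}$ supports of $x$, so few random measurements suffice. The obstacle is cancellation: a small signed cluster deep in a tree can be invisible near the root. The sketches defined next prevent this.

*Step 1: Sketches.* For $z\in\mathbb R^q$, define
$$\mu(z)=\bigotimes_{j=1}^q\tfrac12(1,z_j),\qquad \nu(z)=\mu(z)^{\otimes q},\qquad u(z)=\nu(z)\otimes\nu(z).$$
For each $b\in\{1,2,4,\dots,D\}$, put $Q_b=2^{8b+12q}$. Give each word $\ell\in\{0,1\}^b$ an independent uniform label $z_\ell\in\{1/Q_b,2/Q_b,\dots,1\}^q$. Then $2^{-q}\le\|\mu(z_\ell)\|\le1$.

Identify the coordinates of $x$ with the leaves of $K$ complete binary trees of height $D$. Write $v\ell$ for the descendant of a node $v$ reached along the word $\ell$. For $h\ge1$, let $b(h)$ be the largest power of two dividing $h$. Set $\phi_v=x_v$ at a leaf. At height $h\ge1$, set

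$$\phi_v=\sum_{\ell\in\{0,1\}^{b(h)}}u(z_\ell)\otimes\phi_{v\ell}. \tag{5}$$

Each use of (5) clears the lowest nonzero binary digit of $h$. The recursion therefore ends after $k(h)\le r$ steps. If $x$ has at most $L$ nonzero entries under $v$, then $\phi_v$ lies in the cone
$$\mathcal C_{h,L}=\Big\{\sum_{i=1}^L\xi_i\,u(z_{i1})\otimes\cdots\otimes u(z_{ik(h)}):\ \xi_i\in\mathbb R,\ z_{ij}\in\mathbb R^q\Big\}.$$
This cone is the image of a polynomial map with at most $q^2L$ variables and degree at most $2q^3$. Its ambient dimension is at most $2^{2q^3}$.

*Lemma 1:* Put $\Lambda_h=2^{130q^2(b(h)+q)}$. With probability at least $0.99$, there is for every $1\le h\le D$ a map $\hat\phi\mapsto(\hat\phi_0,\hat\phi_1)$, computable in time $2^{O(q^3+D)}$, with the following property. If $v$ has height $h$ and $x$ has at most $D$ nonzero entries under $v$, then for every $\hat\phi$,
$$\|\hat\phi_0-\phi_{v0}\|+\|\hat\phi_1-\phi_{v1}\|\le\Lambda_h\|\hat\phi-\phi_v\|.$$

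*Proof:* See Appendix I. ■

Large values of $b(h)$ are rare: $\sum_{h=1}^Db(h)=D(1+r/2)$. Consequently,

$$\prod_{h=1}^D\Lambda_h=2^{O(q^3D)}. \tag{6}$$

*Lemma 2:* There is an integer $\kappa=2^{O(q^3)}$ with the following property. One can sample rational matrices $H_{h,L}$, with $4q^2L$ rows and norm at most one, such that with probability at least $0.99$,
$$\|H_{h,L}\phi\|\ge\|\phi\|/\kappa\qquad(\phi\in\mathcal C_{h,2L})$$
for all $0\le h\le D$ and all powers of two $L\le D$.

*Proof:* See Appendix II. ■

*Step 2: The transform.* Replace each node $v$ of height $h\ge1$ by a downward path of *blocks*
$$(v,1),\ (v,2),\ (v,4),\ \dots,\ (v,b(h)).$$
The last block has the children $(v0,1)$ and $(v1,1)$. A leaf $v$ becomes the single block $(v,1)$. The resulting forest $\mathcal T$ has $2D$ levels. Let $d(\alpha)$ denote the depth of a block, with roots at depth zero.

The block $\alpha=(v,L)$ has *capacity* $c(\alpha)=L$, and $c(V)$ is the total capacity of a set $V$ of blocks. The children of $\alpha$ have total capacity at most $2c(\alpha)$. For $v$ of height $h$, define the entries of $w=Px$ in the block $\alpha$ by

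$$w_\alpha=\omega_\alpha H_{h,L}\phi_v,\qquad \omega_\alpha=(8\kappa)^{-d(\alpha)}\prod_{h<h'\le D}\Lambda_{h'}^{-1}. \tag{7}$$

Each level contributes at most $2^D\|x\|^2$ to $\|w\|^2$, so $\|P\|=2^{O(D)}$. By (6) and Lemma 2, reading the leaf blocks gives a left inverse $P^-$ of norm $2^{O(q^3D)}$.

Let $S$ be a set of coordinates. The *load* of $(v,L)$ is the number of elements of $S$ under $v$. The block is *light* for $S$ if its load is at most $L$, and *heavy* otherwise. Let $U(S)$ consist of the blocks whose strict ancestors are all heavy. Let $F(S)$ consist of the light blocks of $U(S)$. Every block outside $U(S)$ lies strictly below exactly one block of $F(S)$.

*Lemma 3:* If $|S|\le2K$, then $c(U(S))\le s$, where $s=9q^2K$.

*Proof:* See Appendix III. ■

*Step 3: A light block predicts its descendants.* For a vector $\xi$ indexed by blocks, put
$$|\xi|_\alpha^2=\sum_{\beta\text{ strictly below }\alpha}4^{d(\beta)-d(\alpha)}\|\xi_\beta\|^2.$$
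Given a tolerance $\tau>0$, we construct a map $\Pi_\alpha$ that takes a proposed value $\zeta$ of $w_\alpha$ and estimates all blocks strictly below $\alpha$. Whenever $\alpha$ is light for $\operatorname{supp}x$, it satisfies

$$|\Pi_\alpha(\zeta)-w|_\alpha^2\le\|\zeta-w_\alpha\|^2+\tau^2\qquad\text{for every }\zeta. \tag{8}$$

Let $\alpha=(v,L)$, with $v$ of height $h$. Find $\hat\phi\in\mathcal C_{h,L}$ for which $\|\omega_\alpha H_{h,L}\hat\phi-\zeta\|$ is within $\tau$ of its infimum. Apply Lemma 1 repeatedly to estimate all sketches below $v$, and insert the estimates into (7).

If $\alpha$ is light, then $\phi_v\in\mathcal C_{h,L}$, so Lemma 2 gives
$$\omega_\alpha\|\hat\phi-\phi_v\|\le\kappa(2\|\zeta-w_\alpha\|+\tau).$$
All loads below $v$ are at most $D$, so Lemma 1 applies, and the weights in (7) cancel its factors $\Lambda_{h'}$. The total Euclidean error $j$ levels below $\alpha$ is thus at most $8^{-j}(2\|\zeta-w_\alpha\|+\tau)$. The left side of (8) is at most $(2\|\zeta-w_\alpha\|+\tau)^2/15$. This proves (8), with room for rounding errors.

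To find $\hat\phi$, we use real algebraic computation. For a rational polynomial $f$ of degree $d$ in $p$ variables, one can decide whether $\{f\le0\}$ is empty, and otherwise find a point in it, in time $d^{O(p)}$ [21, Ch. 13]. Here $d\le4q^3$ and $p\le q^2D$. Bisection on the objective value therefore evaluates $\Pi_\alpha$ in time $2^{O(q^3D)}$.

*Step 4: Measuring and decoding.* Call a set of blocks *rooted* if it is closed under taking parents. Define
$$\rho(V)=\sqrt{1+c(V)/s},\qquad \mathcal N(\xi)=\inf\sum_j\rho(V_j)\|\xi^{(j)}\|.$$
The infimum is over decompositions $\xi=\sum_j\xi^{(j)}$ with $\xi^{(j)}$ supported on a rooted set $V_j$. Then $\mathcal N$ is a norm, and $\|\xi\|\le\mathcal N(\xi)$. For $|S|\le2K$,

$$\mathcal N(\xi)\le\sqrt2\,\|\xi_{U(S)}\|+\sqrt2\Big(\sum_{\alpha\in F(S)}|\xi|_\alpha^2\Big)^{1/2}. \tag{9}$$

Indeed, by Lemma 3, adding to $U(S)$ the first $j$ levels below $F(S)$ gives a rooted set with $\rho^2\le2^{j+1}$. Decompose $\xi$ by these levels, and use Cauchy–Schwarz with $\sum_{j\ge1}2^{j+1}4^{-j}=2$.

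Put $\theta=1/400$. Let $G$ have independent entries $\pm1/\sqrt m$, where $m$ is a perfect square of size $O(q^2s)=O(q^4K)$, with a sufficiently large implied constant. With probability at least $0.99$,

$$\big|\|G\xi\|-\|\xi\|\big|\le\theta\rho(V)\|\xi\| \tag{10}$$

for every rooted $V$ and every $\xi$ supported on $V$.

To prove (10), note that at most $2^K4^j$ rooted sets have capacity $j$, and each has $4q^2j$ coordinates. On a fixed set of $N$ coordinates, the distortion is $O((\sqrt N+t)/\sqrt m)$ with probability at least $1-2e^{-t^2}$ [22, Theorem 4.6.1]. Take $t^2=3(s+j)$ and sum over the sets.

For rooted $U$ and $V$, the $(V,U)$ submatrix of $G^TG-I$ has norm at most $5\theta\rho(U)\rho(V)$. To check this, put $a=\theta\rho(U\cup V)\le\theta\rho(U)\rho(V)$. If $a\le1$, then (10) bounds the norm by $3a$. If $a>1$, use the bound $1+(1+\theta\rho(U))(1+\theta\rho(V))$. Hence, for all $\xi$, $e$ and rooted $V$,

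$$\big\|\big((G^TG-I)\xi+G^Te\big)_V\big\|\le\rho(V)\big(5\theta\mathcal N(\xi)+2\|e\|\big). \tag{11}$$

Suppose that $x$ is $2K$-sparse, with support $S$, and let $w=Px$. Apply (8) with $\zeta=0$ to both $x$ and the zero signal, and let $\tau\to0$. This gives $|w|_\alpha\le\|w_\alpha\|$ for $\alpha\in F(S)$. By (9), $\mathcal N(w)\le2\sqrt2\|w_{U(S)}\|$. Now (11), with $\xi=-w$ and $e=Gw$, gives $\mathcal N(w)\le20\theta\mathcal N(w)+8\|Gw\|$. Therefore

$$\mathcal N(Px)\le9\|GPx\|\qquad\text{for all $2K$-sparse }x. \tag{12}$$

The next lemma supplies the nonlinear step of the decoder.

*Lemma 4:* Let $w=Px$ with $x$ being $K$-sparse. Suppose that we are given $\eta>0$ and a vector $\zeta$ with $\|(\zeta-w)_V\|\le\eta\rho(V)$ for every rooted $V$. In time polynomial in $K$ and $2^{q^3D}$, one can compute $w'$ with $\mathcal N(w'-w)\le20\eta$.

*Proof:* See Appendix IV. ■

Let $y=GPx+e$, where $x$ is $K$-sparse. If $y=0$, return zero; (12) bounds the error. Otherwise set $w^{(0)}=0$ and $\eta_j=2^{-j}\eta_0$, where $18\|y\|\le\eta_0\le36\|y\|$. Obtain $w^{(j+1)}$ from Lemma 4 with
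$$\zeta=w^{(j)}+G^T(y-Gw^{(j)}),\qquad \eta=\eta_j/40.$$
Let $x^{(j)}$ keep the $K$ largest entries of $P^-w^{(j)}$. Return the candidate $x^{(j)}$ with the smallest residual $\|y-GPx^{(j)}\|$.

If $\|e\|>\|y\|$, the candidate $x^{(0)}=0$ has residual less than $\|e\|$. Otherwise, (12) gives $\mathcal N(w-w^{(0)})\le\eta_0$. Suppose that $\mathcal N(w-w^{(j)})\le\eta_j$ and $\|e\|\le\eta_j/160$. Then (11) verifies the hypothesis of Lemma 4, so $\mathcal N(w-w^{(j+1)})\le\eta_{j+1}$.

The error bound thus halves until it falls below $160\|e\|$. Moreover,
$$\|x^{(j)}-x\|\le2\|P^-\|\,\|w^{(j)}-w\|.$$
Since $\|GP\|=2^{O(D)}$, some candidate has residual at most $2^{O(q^3D)}\|e\|$. By (12), the returned candidate has error at most $2^{O(q^3D)}\|e\|$. An additive accuracy $2^{-t}$ needs $O(q^3D+t+\log(2+\|y\|))$ iterations. Rescaling $GP$ to have norm at most one proves Proposition 1.

*Step 5: General $n$ and $\Gamma$.* Let $r$ be the largest integer with $2^{C_1q^3D}\le\Gamma$, where $C_1$ is a large absolute constant. Then $q=O(\log\log\Gamma)$ and $\log\Gamma=O(q^3D)$. Put $g=2^D$.

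Choose a perfect square $t=O(1+\log(n/K)/D)$ with
$$t\ge\max\{8,\ 16\log(50en/K)/\log g\}.$$
Hash the $n$ coordinates independently into each of $t$ tables of size $gK$. Let $M\in\{0,1\}^{tgK\times n}$ be the incidence matrix.

For $j\le2K$, the probability that some $j$ columns meet fewer than $7tj/8$ rows is at most
$$\binom nj2^{tj}\Big(\frac j{gK}\Big)^{tj/8}\le\Big(\frac{en}{2K}\,g^{-t/16}\Big)^j\le100^{-j}.$$
Outside these events, the robust null space property of expanders [20], [8, Theorems 13.11 and 4.20] gives, for all $z$ and $x$,

$$\|z-x\|_1\le3\big(\|z\|_1-\|x\|_1+2\sigma_K(x)_1\big)+\frac8t\|M(z-x)\|_1. \tag{13}$$

Take $A_0$ from Proposition 1 with sparsity $2tK$, and pad $M$ with zero rows. Our first group of measurements is $A_0Mx/\sqrt t$. Put $E=\sigma_K(x)_1/\sqrt K+\|e\|$.

The vector $Mx$ is the sum of a $tK$-sparse vector and a vector of $\ell_1$-norm at most $t\sigma_K(x)_1$. So $Mx/\sqrt t$ is within $\sigma_K(x)_1/\sqrt K$ of a $2tK$-sparse vector. Proposition 1 yields $f$ with $\|f-Mx\|\le2^{O(q^3D)}\sqrt t\,E$. Let $\tilde x$ minimize $3\|z\|_1+(8/t)\|Mz-f\|_1$. By (13),

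$$\|\tilde x-x\|_1\le6\sigma_K(x)_1+\frac{16}t\|f-Mx\|_1\le2^{O(q^3D)}\sqrt K\,E. \tag{14}$$

If $K<g$, this already bounds the Euclidean error by $2^{O(q^3D)}E$.

Otherwise put $K_1=\lfloor K/g\rfloor$. Append a normalized random sign matrix $B$ with $O(K_1\log(en/K_1))=O(tK)$ rows. With probability at least $0.99$, the restricted isometry property gives
$$\|\xi\|=O\big(\|\xi\|_1/\sqrt{K_1}+\|B\xi\|\big)\qquad\text{for all }\xi$$
[8, Theorems 9.2 and 6.13]. Let $y_B$ be the measurements made with $B$. Return a minimizer of $\|z-\tilde x\|_1/\sqrt{K_1}+\|Bz-y_B\|$. Comparison with $z=x$, together with (14), bounds its error by $2^{O(q^3D)}E$.

Halving the stacked matrix makes its column norms at most one. For large $C_1$, the amplification is at most $\Gamma$. The number of rows is $O(q^4tK)$, which gives (4). The failure probabilities sum to less than $0.1$. This proves Theorem 1. ■

## IV. Conclusions

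The analysis of log-sum minimization shows that precision can replace the logarithmic oversampling required by $\ell_1$-minimization. We have shown that, for designed matrices, a polynomial-time decoder can make this exchange for all signals at once. The loss relative to the best possible scheme is a power of $\log\log\Gamma$. Whether $O(K)$ measurements permit both polynomial time and polynomial amplification remains open.

## Appendix I: Proof of Lemma 1

Fix $b$. Write $Q=Q_b$, $\gamma=(16Q)^{-q}$, $\mu_\ell=\mu(z_\ell)$ and $\nu_\ell=\nu(z_\ell)$. We first show that, with high probability, every word $\ell$ and every set $S$ of at most $D$ other words admit a vector $a^\circ$ with

$$\langle a^\circ,\nu_\ell\rangle=1,\qquad \langle a^\circ,\nu_j\rangle=0\ \ (j\in S),\qquad \|a^\circ\|\le R:=\gamma^{-5q}. \tag{15}$$

For $(a_0,a_1)\ne0$, at most one $z\in\{1/Q,\dots,1\}$ satisfies
$$|a_0+a_1z|<\max(|a_0|,|a_1|)/(4Q).$$
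Substitute the coordinates of a random label, one at a time, into a multilinear polynomial. Except with probability $q/Q$, the result is at least $(4Q)^{-q}$ times the largest coefficient in magnitude. Apply this to $\langle a,\mu(z)\rangle$, where $a$ is a unit vector orthogonal to a given proper subspace. It follows that $\mu(z)$ has distance at least $\gamma$ from that subspace, except with probability $q/Q$.

Fix $\ell$ and $S$, with $L=|S|\ge1$. Expose the label of $\ell$, and then those of $S$ in a fixed order. Call $j\in S$ bad if $\mu_j$ has distance less than $\gamma$ from the span of the earlier vectors. That span is proper, since $D<2^q$.

The probability that some pair $(\ell,S)$ has more than $L/4$ bad elements is at most
$$\sum_{L\ge1}2^{b(L+1)}\,2^L(q/Q)^{L/4}\le\sum_{L\ge1}2^{-2qL}\le2^{1-2q}.$$
The sum over the $q$ values of $b$ is less than $0.01$. Assume that no such pair exists.

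Project the vectors $\mu_j$ onto $\mu_\ell^\perp$, and discard the bad ones. The remaining vectors span a parallelepiped of volume at least $\gamma^L$. While some vector has distance less than $\gamma^4$ from the span of the others, delete it. Each deletion multiplies the volume by more than $\gamma^{-4}$, and the volume never exceeds one. So there are fewer than $L/4$ deletions. The remaining set $S'$ has at least $L/2$ elements.

Write $\mu_\ell=\sum_{j\in S'}t_j\mu_j+\xi$, with $\xi$ orthogonal to these $\mu_j$. By construction, $|t_j|\gamma^4\le\|\xi\|$. Hence
$$2^{-q}\le\|\mu_\ell\|\le(1+D\gamma^{-4})\|\xi\|.$$
The vector $\xi/\|\xi\|^2$ therefore has norm at most $\gamma^{-5}$. It has inner product one with $\mu_\ell$, and annihilates $\mu_j$ for at least half of the words $j\in S$.

Repeat the argument on the words not yet annihilated, using $\mu_\ell/\|\mu_\ell\|^2$ if none are left. After $q=r+1$ rounds, none remain. The tensor product of the $q$ vectors satisfies (15).

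Now let $b=b(h)$ and $E=\|\hat\phi-\phi_v\|$. By (5),
$$\phi_v=\sum_j\nu_j\otimes\nu_j\otimes\phi_{vj},$$
with at most $D$ nonzero terms. Write $\phi[a]$ for contraction in the first factor, and $\phi[a,a']$ for contraction in the first two. For each word $\ell$, solve the convex program
$$\min_{a,f}\ \|\hat\phi[a]-\nu_\ell\otimes f\|\quad\text{s.t.}\quad\langle a,\nu_\ell\rangle=1,\quad\|a\|\le R.$$

Take $a^\circ$ from (15) for $S=\{j\ne\ell:\phi_{vj}\ne0\}$. The feasible pair $(a^\circ,\phi_{v\ell})$ shows that the optimum is at most $RE$. An optimal pair $(a,f)$ thus satisfies $\|\hat\phi[a,a^\circ]-f\|\le R^2E$. Since $\phi_v[a,a^\circ]=\phi_{v\ell}$, we obtain
$$\|f-\phi_{v\ell}\|\le2R^2E.$$

Finally, the recursion (5) started at height $h-1$ passes through height $h-b$. So $\phi_{v0}$ and $\phi_{v1}$ are sums of the $\phi_{v\ell}$, each tensored with a known vector of norm at most one. Substituting the estimates gives a total error of at most $2^{b+1}R^2E\le\Lambda_hE$. ■

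## Appendix II: Proof of Lemma 2

The cone $\mathcal C_{h,2L}\subset\mathbb R^N$ is the image of a polynomial map $\Psi$ in $p=2q^2L$ variables, some possibly unused. Its degree is at most $d=2q^3$, and $N\le2^{2q^3}$. Put $Q=2^{C_2q^3}$ for a large absolute integer $C_2$, and let $\gamma=1/(4NQ)$.

Warren's theorem [23], in the form given in [24], states that $J\ge p$ polynomials of degree at most $d$ in $p$ variables realize at most $(8edJ/p)^p$ sign vectors in $\{-,0,+\}^J$. Apply it to the polynomials $\Psi_i-j\gamma$, for $1\le i\le N$ and integers $|j|\le1/\gamma$.

Within the unit cube, equal sign vectors force every coordinate to agree to within $\gamma$. Hence the set $\{\phi\in\mathcal C_{h,2L}:\|\phi\|_\infty=1\}$ contains a $\gamma$-net in the maximum norm, of size at most
$$(200\,dN^2Q)^p\le Q^{3p/2}.$$

Let $H_0$ have $2p$ rows and independent entries uniform on $\{1/Q,\dots,1\}$. Fix a net point $\phi$. In each row, condition on all entries except one that multiplies a coordinate of magnitude one. This shows that
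$$\Pr\{\|H_0\phi\|_\infty<1/(2Q)\}\le Q^{-2p}.$$
Except with probability $Q^{-p/2}$, this event occurs for no net point. Then $\|H_0\phi\|_\infty\ge\|\phi\|_\infty/(4Q)$ throughout the cone.

The matrix $H_{h,L}=H_0/(2pN)$ has norm at most one. It satisfies the claimed bound for any $\kappa\ge8pN^{3/2}Q$, which is $2^{O(q^3)}$. A union bound over the $(D+1)q$ pairs $(h,L)$ finishes the proof. ■

## Appendix III: Proof of Lemma 3

Every block of $U(S)$ is a root or a child of a heavy block of $U(S)$. So $c(U(S))\le K+2Z$, where $Z$ is the total capacity of those heavy blocks. Distribute the capacity of each such block equally among the elements of $S$ under it. We bound the amount received by one element.

Loads do not increase along the path to this element. For $1\le a\le r$, the heavy blocks of $U(S)$ with load in $(2^{a-1},2^a]$ therefore form a consecutive stretch of the path. This stretch contains no block of capacity $2^a$.

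A block of capacity $2^a$ occurs at every positive height divisible by $2^a$. The stretch thus has at most $2^{a-j}$ blocks of capacity $2^j$ for each $j<a$, and none of larger capacity. Its total capacity is at most $a2^a$. The element receives at most $2a$ from it.

The whole path has capacity $(r+1)D+1$. Blocks of load greater than $D$ therefore contribute at most $r+2$. Altogether, the element receives at most
$$r(r+1)+r+2\le2q^2.$$
Hence $Z\le4q^2K$ and $c(U(S))\le9q^2K$. ■

## Appendix IV: Proof of Lemma 4

Use the predictors (8) with $\tau^2\le\eta^2/|\mathcal T|$. For every block $\alpha$, compute $\pi^\alpha=\Pi_\alpha(\zeta_\alpha)$. We test whether this prediction fits the data and whether it agrees with later predictions made from it.

Define
$$f_\alpha=\max_Y\sum_{\beta\in Y}\Big(\|\zeta_\beta-\pi^\alpha_\beta\|^2-\frac{2\eta^2c(\beta)}s\Big).$$
Here $Y$ ranges over sets of strict descendants of $\alpha$ for which $Y\cup\{\alpha\}$ is connected. The empty set is allowed, so $f_\alpha\ge0$. For $\beta$ strictly below $\alpha$, define
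$$\chi_{\alpha\beta}=|\pi^\alpha-\Pi_\beta(\pi^\alpha_\beta)|_\beta.$$

Assign to a set $T$ of at most $K$ coordinates the cost
$$J(T)=\sum_{\alpha\in F(T)}\Bigg(f_\alpha+\sum_{\substack{\beta\text{ strictly below }\alpha\\ \beta\text{ light for }T}}\chi_{\alpha\beta}^2\Bigg).$$
Let $w^T$ equal $\zeta$ on $U(T)$, and equal $\pi^\alpha$ strictly below each $\alpha\in F(T)$. The algorithm returns $w^T$ for a minimizer $T$ of $J$.

*Running time.* Each $f_\alpha$ is computed by a recursion from the leaves upward. The contribution of a block to $J(T)$ depends only on its load and on its highest light ancestor, if there is one. These data give polynomially many states. A single child inherits its parent's load, two children split it, and a leaf has load zero or one. Dynamic programming over the states, with total root load at most $K$, therefore minimizes $J$.

*The true support has small cost.* Let $S=\operatorname{supp}x$ and $\xi=w^S-w$. By (8) and Lemma 3,

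$$\sum_{\alpha\in F(S)}|\xi|_\alpha^2\le\|(\zeta-w)_{U(S)}\|^2+\eta^2\le3\eta^2. \tag{16}$$

Let $Y$ be the union of the maximizing sets in $f_\alpha$, over $\alpha\in F(S)$. The set $U(S)\cup Y$ is rooted. The weights in (16) are at least four, so
$$\|(\zeta-w^S)_Y\|^2\le2\|(\zeta-w)_Y\|^2+2\|\xi_Y\|^2\le2\eta^2\Big(2+\frac{c(Y)}s\Big)+\frac32\eta^2.$$
Thus $\sum_{\alpha\in F(S)}f_\alpha\le6\eta^2$.

If $\beta$ is light for $S$ and strictly below $\alpha\in F(S)$, then (8) gives
$$\chi_{\alpha\beta}^2\le2|\xi|_\beta^2+2\|\xi_\beta\|^2+2\tau^2.$$
Sum the first two terms over $\beta$. A block $j$ levels below $\alpha$ receives a weight of at most $2(1+4+\dots+4^{j-1})\le\frac23\,4^j$. By (16), all the terms $\chi_{\alpha\beta}^2$ together contribute at most $4\eta^2$. Therefore $J(S)\le10\eta^2$.

*Small cost implies small error.* The minimizer has $J(T)\le10\eta^2$. Put $V=U(S\cup T)$ and $\xi=w^T-w$. Then $V\supseteq U(T)$, and $c(V)\le s$ by Lemma 3.

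The part of $V$ strictly below each $\alpha\in F(T)$ is admissible in the definition of $f_\alpha$. Hence
$$\|(\zeta-w^T)_V\|^2\le J(T)+2\eta^2\le12\eta^2.$$
It follows that $\|\xi_V\|^2\le(\sqrt{12}+\sqrt2)^2\eta^2\le24\eta^2$.

Every $\beta\in F(S\cup T)$ is light for both $S$ and $T$. In particular, it equals or lies below some $\alpha\in F(T)$. Setting $\chi_{\alpha\alpha}=0$, we obtain from (8)
$$|\xi|_\beta\le\chi_{\alpha\beta}+\big(\|\xi_\beta\|^2+\tau^2\big)^{1/2}.$$
Consequently,
$$\Big(\sum_{\beta\in F(S\cup T)}|\xi|_\beta^2\Big)^{1/2}\le(\sqrt{10}+5)\eta.$$
By (9), $\mathcal N(\xi)\le\sqrt2(\sqrt{24}+\sqrt{10}+5)\eta<19\eta$. Rounding the output keeps the error below $20\eta$. ■
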